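# Interpolation and Amalgamation for Arrays Indexed by Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxdiff operation returns the greatest index at which two arrays differ. It needs an order on indexes and, when the stored elements are ordered, it induces an order on arrays. Arrays can therefore be their own indexes. We axiomatize the resulting theory, whose standard models include the hereditarily finite sets with the Ackermann order and the ordinals below ε₀. We prove general quantifier-free interpolation whenever the element theory is universal and strongly amalgamable, and its order either consists of finitely many (at least two) constants or begins with constants 0, 1, 2, …. For sets the result also holds with the Boolean operations. Thus maxdiff gives quantifier-free interpolation to multi-level syllogistic with singleton over the hereditarily finite sets, and we compute plain interpolants for it in exponential time. For these sets, neither an unspecified diff nor a mindiff would suffice.

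## 1 Introduction

Model checkers use interpolants to turn the refutation of an error trace into a candidate invariant [14]. Since they work in decidable fragments, they need quantifier-free interpolants, whose existence depends on the function symbols available.

Arrays are the standard illustration. The extensional theory of arrays lacks quantifier-free interpolation [13], and gains it with a symbol diff(x,y) for an unspecified index where x and y differ [3]. Ghilardi, Gianola and Kapur [10] ordered the indexes, required diff to return the *greatest* such index, and proved that interpolation survives. In their setting maxdiff adds expressive power, but interpolation was already available without it.

We start from another feature of maxdiff. If elements are ordered, then comparing x and y at diff(x,y) orders the arrays linearly, and a linear order is all that maxdiff needs on indexes. *What happens to interpolation if the index sort and the array sort are identified?*

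The objects so obtained are familiar. With natural numbers as elements they are Cantor normal forms. With bits as elements they are the hereditarily finite sets, and reading an array is testing membership. Adding the Boolean operations gives an extension of multi-level syllogistic with singleton (MLSS), the basic decidable fragment of set theory [9].

The identification creates new interpolation problems, such as

A: c₁ ∈ x ∧ x ∈ c₂,  B: c₂ ∈ y ∧ y ∈ c₁.

We show that no quantifier-free interpolant for this pair can be written with an unspecified diff. With maxdiff there is one, namely c₁ ≠ c₂ ∧ diff(c₁,c₂) ∈ c₂.

Our main result (Theorem 2) is that this repair always works: the self-indexed theory is strongly amalgamable. In arithmetical terms, the structure

(ℕ; 0, <, bitwise and, bitwise xor, 2ˣ, ⌊log₂ x⌋)

has quantifier-free interpolation, although its first-order theory interprets full arithmetic. For this structure we also give an exponential-time algorithm (Theorem 4) and show that two natural alternatives to maxdiff fail (Theorem 5).

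The closest interpolation results are [10], its extension to contiguous arrays with general interpolation [11], and the results of Raya and Ringeissen on arrays with pointwise relations [15]. All of them keep indexes in a separate sort. We know of no earlier quantifier-free interpolation theorem for nested sets or for Cantor normal forms.

Satisfiability has been studied much more. MLSS is NP-complete [5], and decision procedures with a choice operator appear in [8]. Constraints on ordinal notations are treated in [12]. In base two without Boolean operations, our satisfiability problem is in NP by [6]. We include a satisfiability theorem because it shows that our axioms are complete for universal sentences and because the algorithm uses it.

Sections 2 and 3 give the background and the theory. Section 4 introduces the finite objects from which we build models, and Section 5 proves amalgamation. Sections 6 and 7 concern algorithms, and Section 8 contains the negative results. Two lemmas are proved in the Appendix.

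## 2 Formal Preliminaries

We work in many-sorted first-order logic with equality. A *constraint* is a conjunction of literals. A theory is *universal* if its axioms are universal sentences.

*Interpolation properties.* A theory T has *(plain) quantifier-free interpolation* if the following holds whenever A and B are quantifier-free and A ∧ B is T-unsatisfiable: some quantifier-free θ in their common variables is T-entailed by A and is T-inconsistent with B. It has *general* quantifier-free interpolation if this remains true when A and B contain free function and predicate symbols, of which θ may use only the common ones. A structure has these properties if its theory does.

*Amalgamation.* A universal theory is *amalgamable* if any two models M₁, M₂ with a common substructure N embed into a third model by maps that agree on N. It is *strongly amalgamable* if the two images can be made to meet only in the image of N.

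**Theorem 1** ([2], [4]). *A universal theory has quantifier-free interpolation iff it is amalgamable. It has general quantifier-free interpolation iff it is strongly amalgamable.*

## 3 Hereditary Arrays with MaxDiff

We call the stored elements *digits*.

**Definition 1.** A *digit theory* of base β, where 2 ≤ β ≤ ω, is a one-sorted, universal, strongly amalgamable theory T_E with the following properties.

- Its signature contains < and a constant for each natural number below β.
- In every model, < is a linear order with 0 < 1 < ⋯ as an initial segment.
- If β is finite, these constants exhaust the model.

The theory HAD(T_E) of *hereditary arrays with maxdiff* has a sort of digits and a sort of arrays. Indexes are arrays. Besides the symbols of T_E, it has the empty array ε, reading x[i], writing wr(x,i,e), diff, and an order < on arrays. Its axioms are those of T_E, those saying that < is a linear order, and the universal closures of:

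(1) wr(x,i,e)[i] = e;  j ≠ i → wr(x,i,e)[j] = x[j];  ε[i] = 0.

(2) diff(x,x) = ε;  diff(x,y) < i → x[i] = y[i];  x ≠ y → x[diff(x,y)] ≠ y[diff(x,y)].

(3) x < y → x[diff(x,y)] < y[diff(x,y)].

(4) x[i] ≠ 0 → i < x.

Axioms (1) and (2) come from [10], with the digit 0 as the undefined value. Axiom (3) makes the order lexicographic, with least element ε, and definable from diff without quantifiers. Axiom (4) is a form of foundation.

The theory HFD is the case β = 2, with no further digit symbols, extended by two operations ⊕ and ∩ on arrays. They are axiomatized as digitwise addition and multiplication modulo 2. In HFD we write i ∈ x for x[i] = 1 and max x for diff(x,ε). Singleton, union and set difference are terms, so HFD contains the language of MLSS. Throughout, T denotes either HAD(T_E) or HFD.

Given a model E of T_E, the *standard model* H(E) is the least set containing every finite partial function from H(E) to E∖{0}. Such a function has digit 0 outside its domain. The order and diff are defined by (2) and (3), by recursion on nesting depth.

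Axiom (4) follows by induction on depth. Let i be the top index of x ≠ ε. By induction, i has digit 0 at all indexes ≥ i. So the greatest difference of i and x is i itself, and i < x.

**Example 1.** For β = 2, the standard model consists of the hereditarily finite sets. Ackermann's coding x ↦ Σ_{i∈x} 2ⁱ [1] identifies it with ℕ in its usual order. Then {i} = 2ⁱ and max x = ⌊log₂ x⌋, with max 0 = 0.

**Example 2.** Let T_E be the universal theory of ℕ with order, constants, successor and truncated predecessor. Its models consist of ℕ followed by an ordered family of copies of ℤ. It is therefore strongly amalgamable, because linear orders are. The model H(ℕ) is the ordinal ε₀, and x[i] is the coefficient of ωⁱ in the Cantor normal form of x.

For k ∈ ℕ, the *numeral* k is the ground array term whose digit at the numeral j is the j-th digit of k in base β, and which is 0 elsewhere. For β = ω it is wr(ε,ε,k). The numeral 0 is ε.

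**Lemma 1.** *Let M be a model of T.*

*(a) The numerals, in their usual order, form an initial segment of the arrays. If K ≥ 4, the numerals below K have nonzero digits only at numerals below K/2.*

*(b) Let N be a substructure of M. If c, c′ ∈ N differ at an index k ∉ N, then they differ at infinitely many indexes of N above k.*

A constraint is *flat* if its literals are T_E-literals in digit variables or have one of the forms

x = ε, x = y, x ≠ y, x < y, e = x[i], x = wr(y,i,e), i = diff(x,y),

with variables as arguments. In HFD we also allow *Boolean literals* x = f(y₁,…,y_r), where f is any term in ε, ⊕, ∩. By naming subterms, every quantifier-free formula becomes a disjunction of flat constraints.

### 3.1 Roadmap

The proof in [10] first amalgamates the indexes and then extends the arrays to the new indexes. Here that procedure is circular, since the order of two indexes depends on their contents as arrays. Moreover, every index added to witness a comparison is itself an array, which must be compared with the others.

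We avoid the circle by ordering the union of two models only *partially*, keeping the comparisons forced by their common part. We then choose digits compatible with every completion of this order. A finite part of the result is realized in a standard model by recursion, and this recursion settles the missing comparisons. The regress of witnesses stops because an array used only as an index may be replaced by any array in the right position.

## 4 Tables and Drafts

A *table* over E consists of a partially ordered set Y of *indexes*, a subset X of *rows*, and digits x[i] ∈ E for x ∈ X and i ∈ Y. Let D(x,y) be the set of indexes at which the rows x and y differ.

We say that y *dominates* x if D(x,y) has one or two maximal elements, every difference is at or below one of them, and x[d] < y[d] at each maximal difference d. This is a special case of the multiset ordering [7]. A model of T is a table with X = Y, in which y dominates x whenever x < y.

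**Lemma 2.** *The following hold in every table.*

*(a) Suppose D(x,c) has a greatest element d with x[d] < c[d], and D(c,y) has a greatest element d′ with c[d′] < y[d′]. Then y dominates x, and their maximal differences are among d and d′.*

*(b) Suppose z dominates x and y dominates z. If x and y agree on an upward closed set U of indexes, then z agrees with them on U.*

*Proof.* (a) Every element of D(x,y) is at or below d or d′. Unless d < d′, we have c[d] ≤ y[d], and hence x[d] < y[d]. Symmetrically, x[d′] < y[d′] unless d′ < d.

(b) The sets D(x,z) ∩ U and D(z,y) ∩ U coincide. If they are nonempty, they contain an index d that is maximal in both D(x,z) and D(z,y). Then x[d] < z[d] < y[d] = x[d], which is impossible. ⊣

**Definition 2.** A *draft* for a flat constraint φ is a finite table over a model E of T_E, together with an assignment. Its index set is Y = Y₀ ∪ {0,…,K−1}, where ε ∈ Y₀ and K ≥ 6|Y₀|². The numerals below K are *small*, and all other indexes are *large*. Array variables are assigned rows in Y₀, and digit variables are assigned elements of E. We require:

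- **(D1)** The small indexes are rows, have their usual order and digits, and lie below all large indexes.
- **(D2)** x[i] ≠ 0 implies i < x.
- **(D3)** If x < y are rows, then y dominates x.
- **(D4)** If x < z < y, where x and y are rows and z is not, then x and y differ at a large index.
- **(D5)** The literals of φ hold in the table. Write literals and Boolean literals are read digit by digit. The literal i = diff(x,y) means that either x = y and i = ε, or x and y are comparable and i is the greatest element of D(x,y).
- **(D6)** Any two distinct rows with the same digits get different values under some spare column.

Here a *spare column* is a map χ: X → E such that:

- χ(ε) = 0;
- χ(x) = χ(y) whenever x < y and these rows agree at all large indexes;
- χ *respects* φ, meaning that χ(x) = χ(y) for each literal x = wr(y,i,e), and χ(x) = f(χ(y₁),…,χ(y_r)) for each Boolean literal.

A subset of H(E) is *hereditary* if it contains every index at which one of its members has a nonzero digit.

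**Lemma 3.** *If φ has a draft over E with index set Y, then φ is satisfied in H(E) by arrays from a hereditary set of size |Y|.*

## 5 Amalgamation

Fix models M₁, M₂ of T whose intersection, in both sorts, is a common substructure N. Let E be a strong amalgam of their digit structures. We use the same letters for the models and for their sets of arrays.

Let M be M₁ or M₂, and let U ⊆ M. Write x ∼_U y if x and y differ at only finitely many indexes in U. A *U-column* on N or on M is a map into E that sends ε to 0, is constant on ∼_U-classes and, in the case of HFD, preserves ⊕ and ∩.

When U = M we write ∼ and say *column*. This ∼ is the cardinality dependence of [3,10]. By Lemma 1(b), M₁ and M₂ induce the same relation ∼ on N.

**Lemma 4.**

*(a) Every U-column on N extends to a U-column on M.*

*(b) If a ∈ M is not ∼_U-equivalent to any member of N, there are two U-columns on M that agree on N and differ at a.*

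*(c) Any two inequivalent members of N are separated by a U-column on N.*

*Proof.* The quotient N/∼_U is a subset of M/∼_U. Without Boolean operations, a U-column is an arbitrary map on the quotient that vanishes on the class of ε. All three claims then follow from 0 ≠ 1.

For HFD, ∼_U is a congruence, the quotients are Boolean rings, and U-columns are their homomorphisms into the two-element field. After adjoining a unit, the claims are standard facts about Boolean algebras. An ultrafilter of a subalgebra extends to the algebra. An element outside a subalgebra separates two ultrafilters with the same trace on that subalgebra. Ultrafilters separate distinct elements. ⊣

**Theorem 2.** *HFD, and HAD(T_E) for every digit theory T_E, are strongly amalgamable. Hence they have general quantifier-free interpolation.*

*Proof.* Let P = M₁ ∪ M₂, partially ordered by the transitive closure of the two orders. Thus a ∈ M₁∖N and b ∈ M₂∖N are comparable only when an element of N lies between them.

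We make P a table in which every index is a row. For k ∈ M₂∖N, let U = {i ∈ M₁ : k < i}. By Lemma 1(b), the map c ↦ c[k] is a U-column on N. Extend it to M₁ by Lemma 4(a), and use the extension to define x[k] for x ∈ M₁. Proceed symmetrically for k ∈ M₁∖N.

By construction, if x, y ∈ M_s differ at an index k ∉ M_s, then they differ at infinitely many indexes of M_s above k. This has three consequences.

- For x ≠ y in M_s, diff(x,y) remains their greatest difference. Taking y = ε gives (D2) in P.
- If x ∼ y in M_s, then x and y acquire no new differences. So all flat literals true in M_s hold in P, in the sense of (D5).
- If x < y in P, then y dominates x. When x and y come from different sides, this is Lemma 2(a), applied to some c ∈ N between them.

A *joint column* is a map P → E that restricts to a column on each M_s.

*Claim. For a ∈ M₁∖N and b ∈ M₂∖N, either a joint column separates a from b, or D(a,b) is finite and nonempty.*

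Suppose a is not ∼-equivalent to a member of N. Take the two columns given by Lemma 4(b), and extend their common restriction from N to M₂. One of the two resulting joint columns separates a from b. The same argument applies to b.

So assume a ∼ c and b ∼ c′, with c, c′ ∈ N. If c ≁ c′, apply Lemma 4(c) and extend the column to both sides. Otherwise b ∼ c. Then D(a,c) ⊆ M₁ and D(b,c) ⊆ M₂ are finite, so D(a,b) is finite.

If D(a,b) were empty, then D(a,c) and D(b,c) would coincide and so lie in N. The digits of a at these indexes would belong to both models, hence to N, because E is a strong amalgam. Then a would arise from c by finitely many writes in N, contradicting a ∉ N. This proves the Claim.

Now consider the flat diagrams of M₁ and M₂, together with the disequalities between elements of M₁∖N and M₂∖N in both sorts. By compactness and Lemma 3, it suffices to give a draft for each finite part φ of this set. Each constant of φ is treated as a variable and assigned the element it names. Let V consist of ε and the arrays named in φ.

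The *tail* of x ∈ P is its row restricted to the indexes that are not numerals. If two tails differ, the maximal differences of the two rows are not numerals and depend only on the tails.

Form Y₀ by adding to V, for each v, w ∈ V with different tails, one difference that is not a numeral, and also all their maximal differences if there are at most two. Choose K ≥ 6|Y₀|² so large that:

- every numeral in Y₀ is small;
- for x, y ∈ Y₀, if D(x,y) is a finite set of numerals, then all of them are small.

Put Y = Y₀ ∪ {0,…,K−1}. The second property extends to all x, y ∈ Y, since a small numeral differs from ε only at small indexes. Let X consist of the elements of Y that have the same tail as some member of V. Restrict the order and the digits of P. Two rows now agree at all large indexes of Y iff they have the same tail.

Conditions (D1), (D2) and (D5) are inherited from P. For (D3), let x < y be rows. If their tails differ, their maximal differences in P belong to Y₀. Otherwise D(x,y) is a bounded set of numerals, and so is contained in Y. Condition (D4) is Lemma 2(b) in P, with U the set of non-numerals.

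For (D6), let a and b be distinct rows with the same digits on Y. By (D3) they are incomparable, so the Claim applies. Their tails agree, so if D(a,b), computed in P, were finite and nonempty, it would meet Y. Hence a joint column χ separates them.

This χ respects φ, since a write literal relates ∼-equivalent arrays. Finally, let x < y have the same tail. If they lie on one side, diff(x,y) is a numeral, so x ∼ y. Otherwise x < c < y for some c ∈ N, which has the same tail by Lemma 2(b), so x ∼ c ∼ y. In both cases χ(x) = χ(y). Thus χ is a spare column. ⊣

## 6 Satisfiability

**Theorem 3.** *A flat constraint satisfiable in a model of T with digit structure E is satisfiable in H(E), within a hereditary set of size polynomial in its number of variables. Quantifier-free satisfiability modulo T is decidable if it is decidable modulo T_E. For HFD it is in NP.*

*Proof.* Let V consist of ε and the values of the array variables in the given model. Put Y₀ = V ∪ {diff(v,w) : v,w ∈ V} and K = 6|Y₀|². The rows are the elements of Y that agree, in the model, with some member of V at all indexes ≥ K.

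For rows x and y, the index diff(x,y) is either small or equal to some diff(v,w). So it lies in Y, which gives (D3) and makes (D6) vacuous. Condition (D4) follows from Lemma 2(b), and the remaining conditions are inherited. Now apply Lemma 3.

To decide satisfiability, guess an increasing enumeration of the hereditary set and the positions of the variables in it. Introduce a digit variable for each entry of its table. The conditions (D2), (D3) and (D5) then form a quantifier-free T_E-formula of polynomial size. Each solution of this formula describes a hereditary set satisfying the constraint. ⊣

In Example 2, that T_E-formula is satisfiable iff it is satisfiable in ℕ. So in both Examples 1 and 2, our axioms yield exactly the universal sentences true in the standard structure. Theorem 2 therefore gives:

**Corollary 1.** *The structures of Examples 1 and 2 have general quantifier-free interpolation. In Example 1 this holds with or without the Boolean operations.*

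## 7 An interpolation algorithm

In this section T is HFD, and there are no free symbols. We use the case-splitting rules of [3,4].

To *ask A a question* ψ, written in the variables of A, is to split A into A ∧ ψ and A ∧ ¬ψ. The two interpolants are combined by disjunction. Questions to B are treated dually, with conjunction. A branch closes in one of three ways:

- A with its answers is unsatisfiable. The interpolant is ⊥.
- B with its answers is unsatisfiable. The interpolant is ⊤.
- The two sides answer a question in the common variables differently. The answer of A is the interpolant.

After flattening and splitting, we may assume that A and B are flat constraints whose digit variables have fixed values, equal on the common ones. We give a strategy that closes every branch after polynomially many questions.

On an open branch, all the answers are true under two assignments into copies M₁, M₂ of the standard model. We describe the strategy in terms of these assignments. Let V_s consist of ε and the values of the array variables of side s. Let n be two plus the number of array variables of A plus that of B, so that |V₁| + |V₂| ≤ n. Put K = 6(50n⁴)², and write x ≡ y if diff(x,y) < K.

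The strategy maintains two sets R ⊆ C of common terms. Initially, R contains ε and the common array variables, and C contains in addition the small numerals. Put

W_s = {diff(x,y) : x,y ∈ V_s ∪ R},  Y_s = V_s ∪ W_s ∪ C.

At each stage we ask side s all questions x < y, x ∈ y and x ≡ y about Y_s. On an open branch the answers about C agree, so we identify the values of C in M₁ and M₂. All other elements of the two models are kept distinct.

*Regions.* The *pattern* of an index i is {r ∈ R : i ∈ r}. The indexes with a given nonempty pattern form a *region*, which is a Boolean term in R. To *probe* a region is to add to C its n+1 greatest elements, or all its elements if there are fewer. These are common terms, namely iterated diffs as in [10,16], and their number is a common question.

Suppose i ∉ C lies in a probed region. Then the n+1 added elements all exceed i, and one of them lies outside V₁ ∪ V₂. We call it a *substitute* for i. It is large and has the same pattern as i.

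*Profiles.* An *s-profile* is a map V_s ∪ R → {0,1} that sends ε to 0, is constant on ≡-classes, and respects the original constraint of side s. Examples are the zero map and x ↦ x[i] for any large i ∈ M_s∖V_s. A *joint profile* is a 1-profile χ₁ together with a 2-profile χ₂ that agrees with it on R. We regard the restriction of a profile to R as a pattern.

Call v ∈ V₁∖R and w ∈ V₂∖R *tied* if χ₁(v) = χ₂(w) for every joint profile. Two joint profiles with the same pattern can exchange their halves, so this common value depends only on the pattern. For the empty pattern it is 0. Let f be the union of the regions whose pattern occurs in a joint profile with value 1. Then

(5) χ₁(v) = χ₂(w) = f[i] whenever the joint profile (χ₁,χ₂) has the pattern of i.

**Loop.** *While the branch is open, apply the first applicable rule.*

1. If some v ∈ V_s ∩ C is not in R, add it to R.
2. If some t ∈ C lies strictly between v ∈ V₁∖R and w ∈ V₂∖R, and no element of R does, add t to R.
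3. If y ∈ Y_s∖C and y ≡ t for some t ∈ C, add y to C. It is named by t with some small digits rewritten.
4. If i ∈ Y_s∖C lies in a region that has not been probed for the current R, probe that region.
5. For tied v and w, let u be the set of elements of v ⊕ f, computed in M₁, that are not in C. If u is empty, add v to C; it is named by f with some digits at indexes in C rewritten. If u is nonempty and disjoint from V₁, probe the region of max u.

Polynomially many questions determine the rule to be applied and the terms it adds.

**Theorem 4.** *Given quantifier-free A and B with A ∧ B unsatisfiable modulo HFD, a quantifier-free interpolant can be computed in time 2^{p(L)}, where L is the input length and p is a fixed polynomial.*

*Proof.* We first bound the number of rule applications on a branch. Then we show that on an open branch some rule always applies.

*Counting.* Rule 1 applies at most n times. Rule 2 strictly refines the partition of V₁ ∪ V₂ by position relative to R, so it applies fewer than n times. Thus R takes at most 2n values, and |V_s ∪ R| ≤ 2n. The sets W_s only grow, and V₁ ∪ V₂ ∪ W₁ ∪ W₂ has at most 9n² elements. Hence Rule 3 applies at most 9n² times, and Rule 4 at most 18n³ times.

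In the second case of Rule 5, let i = max u. The map x ↦ x[i] is a 1-profile, and v[i] ≠ f[i]. By (5), no 2-profile has the pattern of i. In particular this pattern is nonempty, so the region exists.

After the probe, i ∈ C ∩ V₂. Otherwise i itself, or a substitute for it, would be a large element of C∖V₂ and would give a 2-profile with that pattern. So both cases of Rule 5 increase |C ∩ V₁| + |C ∩ V₂|, and the rule applies at most n times.

Let Y₀ consist of V₁, V₂, W₁, W₂ and the elements added by probes. Then

|Y₀| ≤ 9n² + (18n³ + n)(n + 1) ≤ 50n⁴.

*Progress.* Suppose no rule applies on an open branch. We build a draft for A ∧ B, which by Lemma 3 contradicts unsatisfiability.

Let Y = Y₁ ∪ Y₂, ordered by the transitive closure of the two orders. Let X_s consist of the elements of Y_s that are ≡ to a member of V_s ∪ R, and put X = X₁ ∪ X₂. Rules 1 and 3 give two facts.

- X_s ∩ C consists of the t ∈ C that are ≡ to a member of R. This set does not depend on s.
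- Each x ∈ X_s∖C is ≡ to some v ∈ V_s∖R and to no element of C. By Lemma 2(b), x and v have the same position relative to C.

For x ∈ X_s and i ∈ Y_s, take x[i] from M_s. Now let i ∈ Y_s∖C and let x be a row of the other side. If i has the empty pattern, put x[i] = 0. Otherwise Rule 4 provides a substitute t_i, and we put x[i] = x[t_i]. For x ∈ C this agrees with the value in M_s, by the first fact.

For distinct x, y ∈ X_s, the index diff(x,y) is small or belongs to W_s. It remains their greatest difference, because a new difference at i implies an old one at t_i > i. Together with t_i ∉ V₁ ∪ V₂, this gives (D1), (D2), (D5), and (D3) for rows on one side.

Next let x < y be rows outside C on different sides, with x ≡ v and y ≡ w as in the second fact. Some element of C lies between x and y, hence between v and w. By Rule 2, v < r < w for some r ∈ R, so x < r < y. By Lemma 2(a), y dominates x. Their maximal differences are among diff(x,r) and diff(r,y), which are large.

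This completes (D3). It also shows that comparable rows agreeing at all large indexes lie on one side and are ≡. Consequently every joint profile, extended along ≡, is a spare column.

For (D4), let x < z < y with x ≡ y in X_s. If z ∈ Y_s, then z ≡ x by Lemma 2(b). Otherwise x ≤ t < z < t′ ≤ y with t, t′ ∈ C. Then t is a row, and t ≡ t′ holds on side s, hence on both sides. So z ≡ t. In either case z is a row.

For (D6), only rows x ∈ X₁∖C and y ∈ X₂∖C need attention. Let x ≡ v and y ≡ w. If v and w are not tied, a joint profile gives a spare column separating x from y.

If they are tied, then, since Rule 5 does not apply, some i ∈ V₁∖C has v[i] ≠ f[i]. The digits at t_i, or the zero maps if the pattern of i is empty, form a joint profile with the pattern of i. By (5), w[i] = f[i] in our table. As i and t_i are large, x[i] = v[i] ≠ w[i] = y[i]. This completes the draft.

*Cost.* The tree of questions has polynomial depth. Each new term is built from earlier ones by a context of at most exponential size, and there are polynomially many stages. So all terms have at most exponential size.

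Keeping each Boolean term in a single Boolean literal, every satisfiability test involves polynomially many variables. By Theorem 3 it takes exponential time, as does the enumeration of profiles. The initial splitting produces exponentially many pairs of flat constraints, which preserves the bound. ⊣

## 8 When diff is not maxdiff

For ordinary arrays an unspecified diff suffices [3], and mindiff is the mirror image of maxdiff. For self-indexed arrays, both alternatives fail.

**Theorem 5.** *Consider the hereditarily finite sets with ε, reading, writing, ⊕ and ∩.*

*(a) Add a symbol δ, interpreted in all ways such that x ≠ y implies δ(x,y) ∈ x ⊕ y. The resulting theory lacks quantifier-free interpolation.*

*(b) Add the Ackermann order and δ(x,y) = min(x ⊕ y), with δ(x,x) = ε. The resulting structure lacks quantifier-free interpolation.*

*(c) In any expansion that contains the Ackermann order and has general quantifier-free interpolation, there are terms t₁,…,t_r such that max x ∈ {t₁(x),…,t_r(x)} for all x ≠ ε.*

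*Proof.* (a) Suppose θ(c₁,c₂), with k subterms, is an interpolant for the pair in the Introduction. Take disjoint sets S₁, S₂, each consisting of k+1 pure sets, all of the same rank. Evaluate θ in the hereditarily finite sets over two atoms ∗₁, ∗₂, at c_s = S_s ∪ {∗_s}. Let δ return a pure set whenever it can.

Evaluate the subterms one at a time. Let Z be the least transitive set containing c₁, c₂ and the values obtained so far. We claim that no value is an atom, and that every set x ∈ Z satisfies

∗_s ∈ x ⇔ q ∈ x, for all q ∈ S_s not yet used as the index of a write.

This holds initially, and writes and Boolean operations preserve it. Some q ∈ S_s is always unused. So if x ⊕ y contains an atom, it also contains a pure set. Hence δ never returns an atom, and its value is already in Z. This proves the claim.

With Z now final, let σ(∗₁) be a pure set with more members than any set in Z. Let σ(∗₂) be a pure set with still more members, one of which is S₁ ∪ {σ(∗₁)}. Extend σ to sets by σ(x) = {σ(y) : y ∈ x}.

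By induction on rank, σ is injective on Z. So it commutes with membership, writes and Boolean operations, and we can interpret δ so that it commutes with δ too. Since σ(c₁) ∈ σ(∗₂) ∈ σ(c₂), the formula A is satisfied, so our evaluation of θ gave *true*. Exchanging the roles of the atoms satisfies B, so the same evaluation gave *false*, a contradiction.

(b) The formula Max(c,i), defined as i ∈ c ∧ c∖{i} < {i}, says that i is the greatest element of c. Take

A: Max(c,i) ∧ ε ∈ i,  B: Max(c,j) ∧ ε ∉ j.

Evaluate a supposed interpolant θ(c) as in (a), with one atom and c = S ∪ {∗}. Order the sets lexicographically, placing ∗ above the pure sets and below all other sets. The same invariant shows that the least element of x ⊕ y is never ∗.

Let p ∈ ℕ exceed all pure sets in Z. By induction on rank, substituting p for ∗ is strictly increasing on Z, so it commutes with all the operations. Thus θ(S ∪ {p}) has the same truth value for all large p. But A is satisfiable at S ∪ {p} for odd p, and B for even p.

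(c) Let Q be a free predicate, and let θ be an interpolant for Max(c,i) ∧ Q(i) and Max(c,j) ∧ ¬Q(j). Take as t₁,…,t_r the arguments of Q in θ. Suppose that for some c ≠ ε none of them has the value max c. Changing Q at max c then turns a model of the first formula into a model of the second without affecting θ, which is impossible. ⊣

## 9 Conclusions and further work

Interpolation for arrays with maxdiff survives the identification of indexes with arrays. For hereditarily finite sets, maxdiff provides interpolants that an unspecified diff cannot express. Once the order is in the language, general interpolation forces the maximum to be definable by cases from terms.

Our complexity bound covers plain interpolation in HFD only. For the ordinals, Theorems 2 and 3 allow interpolants to be found by enumeration, but we have no bound on their size. We also do not know whether interpolation persists when the natural sum or the ordinary sum of ordinals is added.

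## A Appendix

### A.1 Proof of Lemma 1

(a) We show by induction on k that the arrays below the numeral k are the earlier numerals, in their usual order. For k = 0 this holds because ε is least.

Let k > 0, and let j < k be the top position of k in base β. By (3), an array x below k has no nonzero digit above j. By induction, its nonzero digits lie at the numerals 0,…,j. These digits are constants: for finite β all digits are, and for β = ω we have j = 0 and x[ε] < k. By (2), x is therefore a numeral. By (3), numerals supported on 0,…,j are ordered as numbers.

The bound on positions follows from log₂ K ≤ K/2 for K ≥ 4.

(b) The index d = diff(c,c′) lies in N, so d > k. The array wr(c′,d,c[d]) lies in N, agrees with c from d upwards, and still differs from c at k. Iterating gives infinitely many differences of c and c′ in N above k. ⊣

### A.2 Proof of Lemma 3

As in the decision procedures for MLSS [5,9], we first make the rows distinct and then build the arrays by recursion. The additional task is to preserve the order.

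*Step 1: separating the rows.* Let m = |Y₀|. Call a small index *idle* if it is at least K/2, is not in Y₀, and is not the greatest small difference of two rows in Y₀. There are at least 3m² − m² = 2m² idle indexes. Small numerals agree with ε from K/2 upwards, so no idle index is the greatest small difference of any two rows.

At most m² pairs of distinct rows have the same digits, because the small numerals have pairwise different digits. For each such pair, overwrite the column at a different idle index with a spare column separating the pair. Choose m further idle indexes p₁ < ⋯ < p_m and overwrite their columns with zeros.

Distinct rows now have different digits. We check that (D1)–(D5) persist.

A spare column vanishes on the small numerals, which preserves (D1) and (D2). Large columns are unchanged, which preserves (D4).

Let x < y be rows. If they differ at a large index, their maximal differences are large and unchanged. Otherwise the new columns agree on x and y, and their greatest difference is not idle. This preserves (D3) and the diff literals.

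Read literals use indexes in Y₀, which are not idle. Write literals and Boolean literals are respected by the new columns. So (D5) persists.

*Step 2: building the arrays.* Enumerate Y compatibly with its partial order. Let z₁, z₂, … be the indexes that are not rows, in this enumeration. There are at most m of them. Define h: Y → H(E) recursively:

- For a row x, the array h(x) has digit x[i] at h(i) for each i < x, and digit 0 elsewhere.
- For z_r, let g_r be the greatest h(x) with x a row and x < z_r. Put h(z_r) = wr(g_r, p_r, 1).

By (D1), h fixes the small numerals. We show along the enumeration that h is injective and strictly increasing, which also justifies the first clause. Let y be the next element and y′ an earlier one.

Suppose both are rows. By (D2) and the induction hypothesis, h maps D(y′,y) onto the set of differences of h(y′) and h(y). Hence h(y′) ≠ h(y). The greatest of these differences is the image of a maximal element of D(y′,y). So if y′ < y, then (D3) gives h(y′) < h(y).

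In the other cases, injectivity is seen at p₁,…,p_m. The images of rows vanish there, while h(z_r) is nonzero exactly at p_r. For monotonicity, assume y′ < y.

- If y′ is a row and y = z_r, then h(y′) ≤ g_r < h(y).
- If y′ = z_r and y = z_q, then g_r ≤ g_q and p_r < p_q. Hence h(y′) ≤ wr(g_q,p_r,1) < h(y).
- If y′ = z_r and y is a row, write g_r = h(x) for a row x < z_r. By the case of two rows, h(x) < h(y). By (D4), their greatest difference lies above all small numerals. Writing at p_r does not affect this comparison, so h(y′) < h(y).

Finally, h(x)[h(i)] = x[i] for all x ∈ X and i ∈ Y, and every member of h(Y) vanishes outside h(Y). So h(Y) is hereditary. Since h is injective and strictly increasing, (D5) shows that composing the assignment with h, and keeping the digits, satisfies φ. ⊣
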